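# Double Loops Are Provably Faster for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel algorithms either update the inner and outer variables together (single-loop) or take many inner steps between outer updates (double-loop). Double-loop algorithms have been observed to run faster, but the existing comparisons concern upper bounds or particular estimators. In this paper, we prove a separation for nonconvex-strongly-convex problems. Let $\kappa$ be the inner condition number, $T$ the iteration complexity of exact hypergradient descent, and $\Lambda$ a measure of the sensitivity of the hypergradient to the inner variable. Single-loop methods have complexity $\Theta(\kappa\Lambda T)$. The lower bound allows any deterministic inner update and exact derivatives of all orders, and assumes only that the outer steps do not oscillate when the reported hypergradient is constant. A double-loop algorithm achieves $\mathcal O(\sqrt\kappa\log\Lambda\cdot T)$, which we show is optimal among all deterministic algorithms. We also characterize the complexity for every inner-loop length. Finally, with the other standard constants fixed, single-loop hypergradient methods pay at least linearly for the Lipschitz constant of the inner Hessian, whereas a double loop pays logarithmically.

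## 1 Introduction

Hyperparameter tuning, data cleaning and meta-learning are commonly posed as the bilevel problem

$$\min_x\ \Phi(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_y g(x,y),\tag{1}$$

where $f=\mathbb E_\xi F(\cdot;\xi)$ and $g=\mathbb E_\zeta G(\cdot;\zeta)$. We consider the case where $g$ is strongly convex in $y$ and $\Phi$ may be nonconvex. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla\Phi(x)\|^2\le\epsilon$.

Algorithms for (1) form two families. **Double-loop** algorithms [2, 3] hold $x$ fixed while they take many steps in $y$. **Single-loop** algorithms [4–7] move both variables at every iteration. Yang, Ji and Liang [1] designed one of each kind, the single-loop MRBO and the double-loop VRBO, and proved the same $\widetilde{\mathcal O}(\epsilon^{-1.5})$ sample complexity for both. In their main experiments, however, double-loop algorithms were much faster in running time, contrary to the experience in minimax optimization. They suggested that the cause is the sensitivity of the hypergradient to the inner variable, and asked when a double loop has the advantage. A later study found better upper bounds for double loops [8], but sharper single-loop analyses have since narrowed such gaps [9, 10]. This leaves a basic question:

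- Is the advantage of the double loop real, or can a sufficiently good single-loop design, using momentum, prediction or Newton steps, always remove it?

The experiments in [1] also varied the number $m$ of inner steps. Performance improved up to an intermediate value of $m$ and then deteriorated. This raises a second question:

- How does the best achievable complexity depend on $m$, and can any algorithm beat the best choice of $m$?

### 1.1 Main Contributions

This paper answers both questions, with the bounds in Table 1. We use the actual smoothness constant $\ell$ of $\Phi$, and write $T=\ell\Delta/\epsilon$, where $\Delta$ is the initial gap. The **sensitivity** $\Lambda$ compares two effects of moving $x$: the error caused by leaving $y$ behind, and the true change in $\nabla\Phi$. Standard analyses bound both effects by the same worst-case quantity, which hides the role of $\Lambda$.

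Our main result is a lower bound for every **steady** method with $m$ inner steps per iteration. Steadiness means that the outer step lengths do not keep oscillating when the reported hypergradient is constant. It holds for the algorithms in [1, 3–7], and it places no restriction on the inner update. For $m=1$ the lower bound is linear in $\Lambda$.

We match this bound with an accelerated variant of VRBO, which retains the $\widetilde{\mathcal O}(\epsilon^{-1.5})$ sample complexity. With $m=\Theta(\sqrt\kappa\log\Lambda)$, its cost is logarithmic in $\Lambda$, and we show that no deterministic algorithm does better.

We then give two separations in terms of the standard regularity constants. The first is exponential in the Hessian Lipschitz constant and has no analogue in minimax optimization. The second concerns MRBO on an explicit quadratic problem.

**Table 1:** Worst-case number of sequential inner steps needed to reach an $\epsilon$-stationary point.

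| Methods | Complexity | Upper bound | Lower bound |
|---|---|---|---|
| Steady, single-loop ($m=1$) | $\Theta(\kappa\Lambda T)$ | Theorem 1 | Theorem 2 |
| Steady, $m\le\sqrt\kappa$ | $\Theta(\kappa\Lambda T/m)$ | Theorem 1 | Theorem 2 |
| Steady, $m\ge\sqrt\kappa$ | $\Theta(mT)\,(1+\Lambda e^{-\Theta(m/\sqrt\kappa)})$ | Theorem 1 | Theorem 2 |
| All deterministic algorithms | $\Theta(\sqrt\kappa\log\Lambda\cdot T)$ | Theorem 1 | Theorem 3 |

As in [1], the loop that approximates the Hessian inverse is not counted as an inner loop. The lower bounds grant the exact inverse for free.

### 1.2 Related Works

**Comparisons of loop structures:** The closest work is that of Ji, Liu, Liang and Ying [8]. They compare upper bounds for implicit differentiation with and without loops, and prove that iterative differentiation with few inner steps has a nonvanishing bias. That lower bound concerns one estimator. Recent single-loop analyses reach the $\kappa^4$ scaling of unaccelerated double loops [10], and a single loop is optimal in some stochastic first-order models [11]. We know of no earlier separation that holds for arbitrary inner updates.

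**Lower bounds for bilevel optimization:** Chen, Ji and Zhang [12] prove an $\Omega(\kappa^{5/2}/\epsilon)$ lower bound, and an $\widetilde{\mathcal O}(\kappa^{7/2}/\epsilon)$ upper bound using an accelerated inner loop. Stochastic first-order lower bounds appear in [11, 13]. These lower bounds do not distinguish between loop structures.

**Techniques:** Our inner functions modify Nesterov's chain [14]. Distance lower bounds for a single strongly convex function are due to Drori and Taylor [15], and tracking lower bounds for moving minimizers to Madden, Becker and Dall'Anese [16]. An adversary that always reports the same gradient appears in Chewi, Bubeck and Salim [17]. Theorem 3 nests inner chains in the function of Carmon et al. [18], following the idea of [19, 12]. Our algorithm combines the method ITEM [20], recursive variance reduction [21, 22], and a gradient-corrected surrogate as in [23]. The main new step is to turn a tracking error into a false hypergradient that keeps the method moving, so that the error never decays.

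## 2 Steady Methods and a New Algorithm

In this section, we define the methods to be compared and present the algorithm that attains the upper bounds. We first recall the form of the hypergradient [2].

**Property 1.** *We have $\nabla\Phi(x)=\widetilde\nabla\Phi(x,y^*(x))$, where*

$$\widetilde\nabla\Phi(x,y)=\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)\,[\nabla_y^2g(x,y)]^{-1}\nabla_yf(x,y).$$

### 2.1 Steady Methods

Our lower bounds use noiseless problems, with $F=f$ and $G=g$. They therefore apply to minibatch algorithms with any batch size. A query $(x,y)$ returns all derivatives of positive order of $f$ and $g$ at that point.

A deterministic method has **loop length $m$** if it generates $x_0=0,x_1,\dots$ and, in iteration $k$, queries at most $m+1$ new points, all of the form $(x_k,y)$. This allows $m$ inner steps and one hypergradient evaluation. The *work* of $K$ iterations is $mK$, and the method is *single-loop* if $m=1$.

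An answer is **flat with slope $\gamma>0$** if it describes a problem in which, near the query, $f$ equals a constant minus $\gamma\langle e_1,x\rangle$ and $g$ does not depend on $x$.

**Definition 1.** *A method is **$P$-steady** if, as long as all answers are flat with a common slope, it moves by $x_k=x_{k-1}+s_ke_1$, where $\bar s_k\le s_k\le2\bar s_k$ for some nonnegative sequence $(\bar s_k)$ consisting of at most $P$ monotone pieces.*

On flat answers, implicit differentiation, iterative differentiation, Neumann series and penalty estimators all return $-\gamma e_1$. Hence MRBO, VRBO, stocBiO, TTSA, SUSTAIN, STABLE and SOBA [1, 3–7] are $1$-steady under any monotone stepsize schedule. A warm-up phase adds one piece. The steps may also depend on the observed inner gradients.

Some condition of this kind is unavoidable. Without it, a method with $m=1$ could imitate any double loop by setting most outer steps to zero.

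### 2.2 Accelerated Variance Reduction Bilevel Optimizer (AVRBO)

Write $z=(x,y)$. We use the Hessian-vector estimator of [1],

$$\widehat\nabla\Phi(z)=\nabla_xF(z;\xi)-\nabla_x\nabla_yG(z;\zeta_0)\,\eta\sum_{i=0}^Q\prod_{j=1}^i\big(I-\eta\nabla_y^2G(z;\zeta_j)\big)\nabla_yF(z;\xi),\tag{2}$$

with independent samples and $\eta=1/(2L)$, where $L$ is the constant in Assumption 1. A batch argument denotes an average over independent copies.

**Algorithm 1 (AVRBO).** Input: stepsize $\alpha$, loop length $m$, period $q$, batch sizes $S_1,S_2$, and $Q$. For $k=0,\dots,K-1$:

1. If $q$ divides $k$, draw a batch $\mathcal S$ of size $S_1$, and set $u_k=\nabla_yG(z_k;\mathcal S)$ and $v_k=\widehat\nabla\Phi(z_k;\mathcal S)$. Otherwise draw $\mathcal S$ of size $S_2$ and set
$$u_k=u_{k-1}+\nabla_yG(z_k;\mathcal S)-\nabla_yG(z_{k-1};\mathcal S),\qquad v_k=v_{k-1}+\widehat\nabla\Phi(z_k;\mathcal S)-\widehat\nabla\Phi(z_{k-1};\mathcal S).$$
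2. Set $x_{k+1}=x_k-\alpha v_k$.
3. Draw a batch $\mathcal B$ of size $S_2$ and define $\hat g_k(y)=G(x_{k+1},y;\mathcal B)+\langle u_k-\nabla_yG(z_k;\mathcal B),y\rangle$.
4. Obtain $y_{k+1}$ by $m$ steps of the accelerated gradient method ITEM [20] on $\hat g_k$, started at $y_k$.

Unlike VRBO, the inner loop reuses one batch. It thus minimizes a fixed strongly convex function, and acceleration does not amplify the sampling noise. On noiseless problems, AVRBO is $1$-steady with loop length $m$.

## 3 Main Results

In this section, we state the assumptions, the upper bound and the lower bounds. The proofs are in the supplementary materials.

### 3.1 Technical Assumptions and Definitions

We use the regularity conditions of [1].

**Assumption 1.** *For all samples, $G$ is $\mu$-strongly convex in $y$, $F$ is $M$-Lipschitz, $\nabla F$ and $\nabla G$ are $L$-Lipschitz, and $\nabla_x\nabla_yG$ and $\nabla_y^2G$ are $\rho$-Lipschitz. The variance of $\nabla G$ is at most $\sigma^2$.*

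**Definition 2.** *The class $\mathcal F(\kappa,\ell,\Lambda,\Delta)$ consists of the problems, in all dimensions, that satisfy Assumption 1 with some finite constants and such that:*

- a) *$\nabla_y^2G\preceq\kappa\mu I$ for all samples;*
- b) *$\nabla\Phi$ is $\ell$-Lipschitz and $\Phi(0)-\inf\Phi\le\Delta$;*
- c) *$y^*$ is $L_y$-Lipschitz and every $\widetilde\nabla\Phi(x,\cdot)$ is $L'$-Lipschitz, where $L'L_y\le\Lambda\ell$.*

These parameters do not change when $y$ or $g$ is rescaled. Assumption 1 alone gives [1, 2]

$$\kappa\le L/\mu,\qquad L_y\le L/\mu,\qquad L'\le L+\frac{L^2+M\rho}{\mu}+\frac{LM\rho}{\mu^2}.\tag{3}$$

As in [1, Theorem 1], methods start from $y_0=y^*(x_0)$. We assume $\kappa\ge25$, $\Lambda\ge1$ and $T\ge1$, and we write

$$T=\frac{\ell\Delta}{\epsilon},\qquad h(m)=\cosh\frac{m}{\sqrt\kappa}-1.$$

### 3.2 Convergence Analysis of AVRBO

For a random sequence $a$, let $\|a\|_K^2=\frac1K\sum_{k<K}\mathbb E\|a_k\|^2$. The following proposition bounds the inner error by the speed of the outer variable.

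**Proposition 1.** *For a problem in $\mathcal F(\kappa,\ell,\Lambda,\Delta)$, let $E=\|y-y^*(x)\|_K$ and $V=\|v\|_K$. There are constants $\bar\sigma,\bar L$, depending only on those in Assumption 1, such that*

$$E\le\frac{\alpha L_y}{h(m)}V+bW,\qquad\|v-\nabla\Phi(x)\|_K\le L'E+W+C_Q,$$

*where $b=\frac4\mu\big(1+\frac1{h(m)}\big)$, $C_Q=(1-\eta\mu)^{Q+1}ML/\mu$, and*

$$W=\frac{\bar\sigma}{\sqrt{S_1}}+\bar L\sqrt{\frac q{S_2}}\,\big((1+L_y)\alpha V+2E\big).$$

Apart from sampling and truncation errors, the relative error of the hypergradient is at most $\alpha\ell\Lambda/h(m)$. Keeping this ratio small determines the stepsize.

**Theorem 1.** *Apply AVRBO to a problem in $\mathcal F(\kappa,\ell,\Lambda,\Delta)$ with any $m\ge1$ and $\epsilon\le1$. Let*

$$\alpha=\frac1{8\ell(1+\Lambda/h(m))},\qquad K=\Big\lceil32\,T\Big(1+\frac\Lambda{h(m)}\Big)\Big\rceil.$$

*There is a constant $C$, independent of $\epsilon$, such that the choices $q=\lceil\epsilon^{-1/2}\rceil$, $S_1=\lceil C/\epsilon\rceil$, $S_2=\lceil Cq\rceil$ and $Q=\lceil C\log(2/\epsilon)\rceil$ give*

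$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(x_k)\|^2\le\epsilon.$$

*For fixed problem constants and $m$, the algorithm uses $\mathcal O(\epsilon^{-1.5})$ sample gradients and $\widetilde{\mathcal O}(\epsilon^{-1.5})$ Jacobian- and Hessian-vector products.*

### 3.3 Lower Bound for Steady Methods

The lower bound faces two difficulties. (a) The inner update is arbitrary, so the lag in $y$ must come from a lack of information. (b) Hiding the hypergradient is not enough, because a method that sees a zero gradient stops moving and its inner variable catches up. The two propositions below address these difficulties.

Consider iterates $x_k=(t_k,0)\in\mathbb R^2$ with $0=t_0\le\dots\le t_K$, and fix $d>0$. Step $k$ is **long** if $t_k-t_{k-1}\ge8d$. An index $k$ is **blind** if the steps $k-\lceil\kappa\rceil+1,\dots,k+1$ all exist and are long.

**Proposition 2.** *Fix $K$ and $d$. Suppose a method with loop length $m$ chooses such iterates and its queries adaptively. Its queries to $g$ in iterations $0,\dots,K$ can be answered consistently with a $C^\infty$ function $g$ such that:*

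1. *$\frac12I\preceq\nabla_y^2g\preceq\frac\kappa2I$, $y^*$ is $1$-Lipschitz, and $y^*(0)=0$;*
2. *$g$ does not depend on $x$ within distance $d$ of each $x_k$;*
3. *if $k$ is blind, every query of iteration $k$ satisfies $\|y-y^*(x_k)\|\ge d/(4h(40m))$;*
4. *$\|\nabla^2g\|\le C'$ and $\|\nabla^3g\|\le C'/d$, where $C'$ depends only on $\kappa$ and $m$.*

At a blind index the method never comes close to $y^*(x_k)$. We may therefore change $f$ at its queries without changing $\Phi$. The reported slope has to be true only at the remaining indices, and the next proposition bounds the initial gap that this requires.

**Proposition 3.** *There are numerical constants $C_0,C_1$ with the following property. Let $S\subset\mathbb R$ be finite, let $\gamma>0$, and set $D=C_0\gamma/\ell$ and $\mathcal N=S+[-D,D]$. There is an $\ell$-smooth $C^\infty$ function $\Phi$ on $\mathbb R^2$ such that:*

1. *$\nabla\Phi=(-\gamma,0)$ near $(t,0)$ for every $t\in S$;*
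2. *$\|\nabla\Phi(t,0)\|^2\ge\gamma^2/2$ for every $t\in\mathbb R$;*
3. *$\Phi(0)-\inf\Phi\le\gamma(|\mathcal N|+D)$, where $|\mathcal N|$ is the Lebesgue measure;*
4. *$\|\nabla^j\Phi\|\le C_1\gamma D^{1-j}$ for $j=1,2,3$.*

Short steps cover little distance, and runs of long steps make the method blind. In both cases $|\mathcal N|$ grows slowly, which yields the main theorem.

**Theorem 2.** *There is a numerical constant $c>0$ such that the following holds whenever $m,P\ge1$ and $T\ge\kappa P/c$. For every $P$-steady method with loop length $m$, there is a noiseless problem in $\mathcal F(\kappa,\ell,\Lambda,\Delta)$ on which*

$$\|\nabla\Phi(x_k)\|^2\ge2\epsilon\qquad\text{for all }k\le cT\max\Big\{1,\frac\Lambda{h(40m)}\Big\}.$$

*The problem has $x\in\mathbb R^2$ and $\mu=1/2$, and its constants $L$ and $M\rho$ are bounded independently of $\epsilon$.*

Theorems 1 and 2 agree up to numerical factors in $K$ and $m$. Theorem 2 also allows $P$ to be as large as $cT/\kappa$. A descent method can thus escape the bound only by slowing down and speeding up again $\Omega(1/\epsilon)$ times, as a double loop does.

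### 3.4 Optimality of the Double Loop

We next drop all structural restrictions.

**Theorem 3.** *There are numerical constants $c,C>0$ such that the following holds for $\Lambda,T\ge C$. For every deterministic algorithm, there is a noiseless problem in $\mathcal F(\kappa,\ell,\Lambda,\Delta)$ on which each of the first $c\sqrt\kappa\log\Lambda\cdot T$ queries $(x,y)$ has $\|\nabla\Phi(x)\|^2>\epsilon$.*

**Corollary 1.** *Under the conditions of Theorems 1–3, the bounds in Table 1 hold. A $P$-steady method attains the optimal work $\Theta(\sqrt\kappa\log\Lambda\cdot T)$ only if $m=\Theta(\sqrt\kappa\log\Lambda)$. The best steady single-loop method is slower by a factor $\Theta(\sqrt\kappa\,\Lambda/\log\Lambda)$.*

The work first falls and then rises with $m$, which is the pattern observed in [1].

### 3.5 Separation under the Standard Constants

We now hold $\mu,M,L$ and $\ell$ fixed and vary only $\rho$. A **preset hypergradient method** observes $\nabla f$, $\nabla_yg$, $\nabla_x\nabla_yg$ and $\nabla_y^2g$, chooses its inner queries by any deterministic rule, and updates

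$$x_{k+1}=x_k-\sum_{j\le k}\alpha_{kj}\widetilde\nabla\Phi(x_j,y_j).$$

Here $(x_j,y_j)$ is a query of iteration $j$. The coefficients are fixed in advance, and the sums $\alpha_k=\sum_j\alpha_{kj}$ are nonnegative and form at most $P$ monotone pieces.

**Theorem 4.** *For every $m$ there is a constant $C_m$ such that the following holds when $\epsilon\le\min\{1,\Delta/P\}/C_m$ and $\rho\ge C_m\epsilon^{-1/2}$. For every preset hypergradient method with loop length $m$, there is a noiseless problem satisfying Assumption 1 with $\mu=1/4$, $M=2$, $L=C_m$ and this $\rho$, whose $\Phi$ is $1$-smooth with gap at most $\Delta$, and on which*

$$\|\nabla\Phi(x_k)\|^2\ge2\epsilon\qquad\text{for all }k\le\frac{\rho\Delta}{C_m\sqrt\epsilon}.$$

By (3), all problems with these constants have $\kappa=\mathcal O(1)$ and $\Lambda=\mathcal O(\rho)$. Without noise, AVRBO solves them with $\mathcal O(\log\rho\cdot\Delta/\epsilon)$ evaluations, even when every Hessian-vector product is counted. For minimax problems with the same constants, single-loop gradient descent ascent needs only $\mathcal O(\Delta/\epsilon)$ iterations, whatever the value of $\rho$ [24]. This separation is therefore specific to bilevel optimization.

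## 4 A Quadratic Example

The instances above are adapted to the method. For MRBO, the effect already appears on one fixed problem with $\rho=0$. For $x\in\mathbb R$ and $y\in\mathbb R^3$, let

$$f=\tfrac12(x^2+y_1^2-y_2^2),\qquad g=\tfrac1{2\kappa}(y_1^2+2y_2^2)+\tfrac12y_3^2-\tfrac14x(y_1+2y_2).\tag{4}$$

Both functions are $1$-smooth. We have $y^*(x)=\frac\kappa4(x,x,0)$, $\Phi(x)=x^2/2$ and $\Lambda=\kappa^2/8$. Without noise and with exact Hessian inverses, MRBO reads

$$x_{k+1}=x_k-\alpha\eta_k\widetilde\nabla\Phi(z_k),\qquad y_{k+1}=y_k-\beta\eta_k\nabla_yg(z_k).\tag{5}$$

**Proposition 4.** *Suppose $\sum_k\eta_k=\infty$ and $0<\beta\eta_k\le2$. If $\alpha\ge200\beta/\kappa^3$, then on problem (4) the sequence $x_k$ in (5) is unbounded for every $x_0\ne0$ with $y_0=y^*(x_0)$.*

To avoid divergence, the outer stepsizes must stay below $400/\kappa^3$. The method then needs $\Omega(\kappa^3\Delta/\epsilon)$ iterations on a decoupled problem whose objective has slope $2\sqrt\epsilon$ along an interval of length $\Delta/(4\sqrt\epsilon)$. In contrast, AVRBO has work $\mathcal O(\sqrt\kappa\log\kappa\cdot\Delta/\epsilon)$ whenever $f,g,\Phi$ are $1$-smooth, $\mu=1/\kappa$ and $\rho=0$. The function $f$ in (4) is not globally Lipschitz, but $M$ does not enter the proof of Theorem 1 when there is no noise and the inverse is exact.

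## 5 Conclusion

We proved that inner loops reduce the dependence of bilevel optimization on the sensitivity of the hypergradient from linear to logarithmic. We also determined the best loop length and showed that the resulting algorithm is optimal among deterministic algorithms.

The lower bounds concern sequential steps rather than the number of samples. They do not say that single loops are suboptimal when $\ell$ is replaced by its worst-case value. For fixed $\rho$ and $\epsilon\to0$, we proved a separation only for the iteration (5), and methods with prediction steps may do better in that limit.

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Proof of Supporting Results

**Lemma 1.** *On a $\mu$-strongly convex and $\kappa\mu$-smooth function, $m$ steps of ITEM multiply the distance to the minimizer by at most $1/\cosh(m/\sqrt\kappa)$.*

*Proof.* Let $r=1/\kappa$. By [20, Theorem 3], ITEM uses one gradient per step, and the factor is at most $1/B_m$, where $B_j=\sqrt{1+rA_j}$, $A_0=0$ and

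$$A_{j+1}=\frac{(1+r)A_j+2\big(1+\sqrt{(1+A_j)(1+rA_j)}\big)}{(1-r)^2}.$$

Squaring shows that this recursion is equivalent to

$$B_{j+1}=\frac{B_j+\sqrt r\sqrt{B_j^2-1+r}}{1-r}.$$

Write $\sqrt r=\tanh\nu$. If $B_j\ge\cosh j\nu$, then

$$B_{j+1}\ge\cosh^2\nu\,(\cosh j\nu+\tanh\nu\sinh j\nu)\ge\cosh((j+1)\nu).$$

Since $B_0=1$ and $\nu\ge\sqrt r$, the claim follows. ∎

**Proof of Proposition 1.** Each factor $I-\eta\nabla_y^2G$ in (2) has norm at most $1-\eta\mu$ and is $\eta\rho$-Lipschitz. The matrix $\eta\sum_i\prod_j(\cdot)$ therefore has norm at most $1/\mu$ and is $\rho/\mu^2$-Lipschitz. Hence the single-sample map $(\nabla_yG,\widehat\nabla\Phi)$ has variance at most some $\bar\sigma^2$ and is $\bar L$-Lipschitz, uniformly in $Q$. Summing the tail of the Neumann series shows that $\mathbb E\widehat\nabla\Phi$ is within $C_Q$ of $\widetilde\nabla\Phi$.

Let $e_k=\|y_k-y^*(x_k)\|$, so that $e_0=0$ and

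$$\|z_{k+1}-z_k\|\le(1+L_y)\alpha\|v_k\|+e_k+e_{k+1}.$$

Let $\delta_k$ be the difference between $(u_k,v_k)$ and the mean of the single-sample map at $z_k$. Within an epoch starting at $k_0$, the sequence $\delta_k$ is a martingale. Thus

$$\mathbb E\|\delta_k\|^2\le\frac{\bar\sigma^2}{S_1}+\frac{\bar L^2}{S_2}\sum_{j=k_0+1}^k\mathbb E\|z_j-z_{j-1}\|^2.$$

Each increment occurs for at most $q$ values of $k$, so $\|\delta\|_K\le W$. Together with Definition 2(c), this proves the second inequality.

For the first, let $n_{k+1}$ be the distance from the minimizer of $\hat g_k$ to $y^*(x_{k+1})$, and let $n_0=0$. Put $z'=(x_{k+1},y^*(x_{k+1}))$. Since $\nabla_yg(z')=0$,

$$\nabla\hat g_k(y^*(x_{k+1}))=[u_k-\nabla_yg(z_k)]+[\nabla_yG(z';\mathcal B)-\nabla_yG(z_k;\mathcal B)-\nabla_yg(z')+\nabla_yg(z_k)].$$

The second bracket has conditional second moment at most $\bar L^2\|z'-z_k\|^2/S_2$, and $\|z'-z_k\|\le(1+L_y)\alpha\|v_k\|+e_k$. Strong convexity of $\hat g_k$ gives $\|n\|_K\le2W/\mu$. With $\theta=1/(1+h(m))$, Lemma 1 gives

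$$e_{k+1}\le\theta(e_k+\alpha L_y\|v_k\|)+2n_{k+1}.$$

By Minkowski's inequality, $E\le\theta E+\theta\alpha L_yV+4W/\mu$. Rearranging proves the claim. ∎

### A.2 Main Proof of Theorem 1

Let $\delta=\bar L\sqrt{q/S_2}$. If $2b\delta\le1/2$, substituting the bound on $E$ into the definition of $W$ gives

$$W\le\frac{2\bar\sigma}{\sqrt{S_1}}+2\delta\alpha\Big(1+L_y+\frac{2L_y}{h(m)}\Big)V.$$

The stepsize satisfies $\alpha L'L_y/h(m)\le1/8$. For sufficiently large $C$, Proposition 1 therefore gives

$$\|v-\nabla\Phi(x)\|_K\le\frac V8+(1+bL')W+C_Q\le\frac V4+\frac{\sqrt\epsilon}{10}.$$

By smoothness,

$$\Phi(x_{k+1})\le\Phi(x_k)-\frac\alpha2\|\nabla\Phi(x_k)\|^2-\frac\alpha2(1-\alpha\ell)\|v_k\|^2+\frac\alpha2\|v_k-\nabla\Phi(x_k)\|^2.$$

Summing over $k$, and using $\alpha\ell\le1/8$ and $\alpha K\ge4\Delta/\epsilon$, we obtain

$$\|\nabla\Phi(x)\|_K^2\le\frac{2\Delta}{\alpha K}-\frac78V^2+\frac{V^2}8+\frac\epsilon{50}\le\epsilon.$$

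The number of sample gradients is $\mathcal O(\lceil K/q\rceil S_1+KmS_2)=\mathcal O(\epsilon^{-1.5})$. The number of matrix-vector products is larger by a factor $\mathcal O(Q)$. ∎

## B Proof of Theorem 2

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Let $\vartheta(z)=1-\chi(\|z\|)$. The derivatives of $\vartheta$ are bounded independently of the dimension.

### B.1 Proof of Supporting Results

**Lemma 2.** *For every $n\ge1$ there are a convex $C^\infty$ function $p$ on $\mathbb R^{n+1}$ and a unit vector $a$ such that:*

1. *$p(0)=0$, each derivative of $p$ of positive order is bounded, and $\nabla^2p\preceq\frac{8\kappa}{25}I$;*
2. *$a$ minimizes $\frac12\|w\|^2+p(w)$;*
3. *$\theta:=a_{n+1}$ satisfies $\sqrt{1+25/\kappa}\le1/\theta\le\cosh(20n/\sqrt\kappa)$;*
4. *near any point with $w_i=\dots=w_{n+1}=0$, the function $p$ depends only on $w_1,\dots,w_i$.*

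*Proof.* Let $\tau=5/\sqrt\kappa\le1$ and $\lambda=\min\{1,\tau\sqrt n\}$. Define

$$b_0=\lambda,\qquad F_0=1/\lambda,\qquad b_{i+1}=b_i+\tau^2F_i,\qquad F_{i+1}=F_i+b_{i+1},$$

and put $\tilde a=(b_n,\dots,b_1,1)$. Let $l_j(w)=w_j-w_{j+1}$ for $j<n$, and $l_n(w)=w_n-\lambda w_{n+1}$. Set

$$\tilde p(w)=-F_nw_1+\sum_{j=1}^nF_{n-j}\int_0^{l_j(w)}\chi\Big(\frac s{\tau^2F_{n-j}}\Big)\,ds.$$

This function is convex, and its derivatives of positive order are bounded. Since $\sum_jl_j(w)^2\le4\|w\|^2$, its Hessian is at most $(8/\tau^2)I$. The $j$th summand vanishes near $\{l_j=0\}$, which gives item 4.

We have $l_j(\tilde a)=\tau^2F_{n-j}$. Hence $\partial_j\tilde p(\tilde a)=F_{n-j}-F_{n-j+1}=-\tilde a_j$ for $j\le n$, and $\partial_{n+1}\tilde p(\tilde a)=-\lambda F_0=-1$. Thus $\nabla\tilde p(\tilde a)=-\tilde a$. Items 1, 2 and 4 now hold for

$$p(w)=\tilde p(\|\tilde a\|w)/\|\tilde a\|^2,\qquad a=\tilde a/\|\tilde a\|.$$

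It remains to bound $\theta^{-2}=1+\sum_{i=1}^nb_i^2$. The lower bound follows from $b_1\ge\lambda\ge\tau$. For the upper bound, note that $b_{i+1}-2b_i+b_{i-1}=\tau^2b_i$. Let $2\sinh(\nu/2)=\tau$, so that $\nu\le\tau$. For $1\le i\le n$,

$$b_i=\lambda\frac{\cosh((i-\frac12)\nu)}{\cosh(\nu/2)}+\frac{\tau^2}\lambda\frac{\sinh i\nu}{\sinh\nu}\le\Big(\lambda+\frac{n\tau^2}\lambda\Big)e^{n\tau}\le\frac{2n\tau^2}\lambda e^{n\tau}.$$

With $s=n\tau$, this gives

$$\sum_{i=1}^nb_i^2\le4s^2e^{2s}\max\{1,n\tau^2\}\le4s^2e^{3s}\le\sinh^2(4s),$$

where the last step uses $\sinh4s=2\sinh2s\cosh2s\ge2se^{2s}$. Hence $1/\theta\le\cosh4s$. ∎

**Proof of Proposition 2.** Apply Lemma 2 with $n=m+1\le2m$, so that $1/\theta-1\le h(40m)$. Let $y$ have dimension $(2n+1)(K+1)$. A *fresh* vector is a unit vector orthogonal to the $y$-components of all queries made so far and to all earlier fresh vectors. The dimension suffices for all the choices below.

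In iteration $k$, we answer according to the function

$$\tfrac12\|y\|^2+\vartheta\big(y/(Bd)\big)\,\pi_k(y),\tag{6}$$

which does not depend on $x$. The constant $B$ depends only on $\kappa$ and $m$, and is fixed in Step 4. Let $y_k^*$ minimize $\frac12\|y\|^2+\pi_k(y)$.

*Step 1: the functions $\pi_k$.* Set $\pi_0=0$. If step $k$ is not long, set $\pi_k=\pi_{k-1}$. Now consider a maximal run $i+1,\dots,j$ of long steps. Start with $c_i=y_i^*$ and $R_i=0$. For $k$ in the run, define

$$\bar R_k=\theta R_{k-1}+d,\qquad R_k=\theta\bar R_k,\qquad E_k=[e_{k,1},\dots,e_{k,n},u_k],$$

$$\pi_k(y)=-\theta\langle c_{k-1},y\rangle+\bar R_k^2\,p(E_k^\top y/\bar R_k),\qquad c_k=\theta c_{k-1}+\bar R_k\sum_{l=1}^na_le_{k,l}.$$

The vectors are chosen as follows.

- The vector $e_{k,l}$ is chosen fresh after the $l$th query of iteration $k$ is received. Unused ones are chosen at the end of that iteration.
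- The vector $u_j$ is chosen fresh when the run ends, before any later query is answered.
- The remaining vectors are then defined backwards by $u_{k-1}=E_ka$ for $k=j,\dots,i+1$.

By backward induction, $u_k$ is a unit vector in the span of the vectors chosen after iteration $k$. Hence $E_k$ has orthonormal columns, $E_k^\top c_{k-1}=0$, and $u_k$ is orthogonal to $c_k$ and to all queries through iteration $k$.

The $l$th query of iteration $k$ is orthogonal to $e_{k,l},\dots,e_{k,n},u_k$. By Lemma 2(4), the function (6) near this query involves only $c_{k-1}$ and $e_{k,1},\dots,e_{k,l}$. These are already known, so each answer can be given when it is requested.

*Step 2: the lag.* By Lemma 2(2),

$$y_k^*=\theta c_{k-1}+\bar R_kE_ka=c_k+R_ku_k=\theta y_{k-1}^*+d\,u_{k-1}.$$

By induction over all steps, $\|y_k^*\|\le d/(1-\theta)$. Therefore $\|y_k^*-y_{k-1}^*\|\le2d$.

Every query of iteration $k$ satisfies $\|y-y_k^*\|\ge|\langle y-y_k^*,u_k\rangle|=R_k$. After $r\ge\kappa$ consecutive long steps, we have $\theta^{2r}\le(1+25/\kappa)^{-\kappa}\le1/2$, and so

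$$R_k=\theta d\,\frac{1-\theta^{2r}}{1-\theta^2}\ge\frac d{4(1/\theta-1)}\ge\frac d{4h(40m)}.$$

*Step 3: interpolation.* Let $t$ denote the first coordinate of $x$. For a long step $k$ and $t\in[t_{k-1},t_k]$, put $\omega=\chi((t-t_{k-1})/(4d))$ and $\delta=y_k^*-y_{k-1}^*$. Define

$$\pi(t,y)=(1-\omega)\,\pi_{k-1}(y-\omega\delta)+\omega\,\pi_k(y+(1-\omega)\delta).$$

Extend $\pi$ constantly in $t$ over the other steps and outside $[0,t_K]$. Then $\pi$ is smooth, $0\preceq\nabla_y^2\pi\preceq\frac{8\kappa}{25}I$, and $\pi(t,\cdot)=\pi_k$ whenever $|t-t_k|\le d$.

At $y=y_{k-1}^*+\omega\delta$ we have $\nabla_y\pi=-(1-\omega)y_{k-1}^*-\omega y_k^*=-y$. This point therefore minimizes $\frac12\|y\|^2+\pi(t,y)$. It is $1$-Lipschitz in $t$, because $|\omega'|\le1/(2d)$ and $\|\delta\|\le2d$.

*Step 4: the cutoff.* Define

$$g(x,y)=\tfrac12\|y\|^2+\vartheta\big(y/(Bd)\big)\,\pi(t,y).$$

We have $d\le\bar R_k\le d/(1-\theta)$ and $\|c_k\|\le d/(1-\theta)$. Hence $|\pi|\le C'd(d+\|y\|)$ and $\|\nabla_y\pi\|\le C'd$, where $C'$ depends only on $\kappa$ and $m$. The terms of $\nabla_y^2g$ that contain a derivative of $\vartheta$ thus have norm $\mathcal O(C'/B)$.

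Choose $B\ge8/(1-\theta)$ so that these terms have total norm at most $1/2$. Then

$$\tfrac12I\preceq\nabla_y^2g\preceq\Big(\frac32+\frac{8\kappa}{25}\Big)I\preceq\frac\kappa2I.$$

The cutoff equals $1$ near the minimizers found in Step 3, so they also minimize $g$. This proves items 1–3.

Finally, $d^{-2}\pi(dt,dy)$ is built from the fixed functions $p$ and $\chi$, with scales and shifts in $y$ that range over bounded sets depending only on $\kappa$ and $m$. Its derivatives of order at most three are therefore uniformly bounded on $\|y\|\le B$. This gives item 4. ∎

**Proof of Proposition 3.** Mollify the indicator of $S+[-D/2,D/2]$ at radius $D/4$. This gives $\phi:\mathbb R\to[0,1]$ that equals $1$ near $S$, vanishes outside $\mathcal N$, and satisfies $|\phi^{(j)}|=\mathcal O(D^{-j})$ for $j\le3$. Define

$$\Phi(t,r)=-\gamma\int_0^t\phi(s)\,ds+\gamma D\,(1-\phi(t))\sin(r/D).$$

Items 1, 3 and 4 follow directly, with $C_1$ independent of $C_0$. Taking $C_0=C_1$ makes $\Phi$ $\ell$-smooth. Item 2 follows from $\nabla\Phi(t,0)=\gamma(-\phi(t),1-\phi(t))$. ∎

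### B.2 Main Proof of Theorem 2

Let $\bar h=h(40m)$ and $C_2=3(1+C_1)$, and set

$$\gamma=2\sqrt\epsilon,\qquad d=\frac{10C_2\gamma\bar h}{\Lambda\ell},\qquad w=\frac d{5\bar h},\qquad K=\Big\lfloor cT\max\Big\{1,\frac\Lambda{\bar h}\Big\}\Big\rfloor.$$

Answer every query to $f$ as if $f=-\gamma t$, and answer queries to $g$ by Proposition 2. All answers are flat with slope $\gamma$. By steadiness, $x_k=(t_k,0)$ with $t_k$ nondecreasing, as Proposition 2 requires. We now construct an outer function that is consistent with these answers.

*Step 1: the outer function.* Take $\Phi$ from Proposition 3 with $S=\{t_k:k\text{ is not blind}\}$. For blind $k$, define

$$\psi_k(x)=\vartheta\Big(\frac{x-x_k}d\Big)\big[\Phi(x_k)-\gamma(t-t_k)-\Phi(x)\big],\qquad\Xi_k(x,y)=\psi_k(x)\,\chi\Big(\frac{\|y-y^*(x_k)\|}w\Big),$$

and let

$$f(x,y)=\Phi(x)+\sum_{k\text{ blind}}\Xi_k(x,y).$$

A blind iterate is at distance at least $8d$ from all other iterates. So the supports of the $\psi_k$ are disjoint and contain no other iterate.

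On the support of $\psi_k$ we have $y^*(x)=y^*(x_k)$, so $\Xi_k(x,y^*(x))=0$. The hyper-objective is therefore $\Phi$. By Proposition 3(2), $\|\nabla\Phi(x_k)\|^2\ge2\epsilon$ for all $k\le K$.

*Step 2: consistency.* If $k$ is not blind, then $f=\Phi$ near $x_k$, and Proposition 3(1) applies. If $k$ is blind, each of its queries has $\|y-y^*(x_k)\|>w$. Both cutoffs then equal $1$ near the query, so $f=\Phi(x_k)-\gamma(t-t_k)$ there. All the answers were therefore correct.

*Step 3: sensitivity.* On the supports of the $\psi_k$ we have $\nabla_x\nabla_yg=0$, and elsewhere $\nabla_yf=0$. Hence $\widetilde\nabla\Phi=\nabla_xf$ everywhere. The bracket in $\psi_k$ vanishes at $x_k$ and is $(1+C_1)\gamma$-Lipschitz, so $\|\nabla\psi_k\|\le C_2\gamma$. Definition 2(c) thus holds with $L_y=1$ and $L'=2C_2\gamma/w=\Lambda\ell$.

*Step 4: the initial gap.* Clearly $|\mathcal N|\le2D(K+1)$. For a second bound, note that $\{k:\bar s_k\ge8d\}$ is a union of at most $P$ intervals of long steps. Each such interval has at most $\lceil\kappa\rceil+1$ non-blind indices among the endpoints of its steps. The other steps form at most $P+1$ intervals, and each of these steps has length less than $16d$. Therefore

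$$|\mathcal N|\le16dK+2D\big(P+1+P(\lceil\kappa\rceil+1)\big)\le16dK+3\kappa PD.\tag{7}$$

We have $\gamma D=4C_0\Delta/T$ and $\gamma d=40C_2\bar h\Delta/(\Lambda T)$. By Proposition 3(3), for a numerical constant $C$,

$$\Phi(0)-\inf\Phi\le\frac{C\Delta}T\min\Big\{K+1,\ \frac{K\bar h}\Lambda+\kappa P\Big\}\le2Cc\,\Delta.$$

The last step uses the definition of $K$ and $1\le\kappa P\le cT$. Choose $c=1/(2C)$.

*Step 5: regularity.* The lengths $d,w,D$ are multiples of $\gamma$, with factors depending only on $\kappa,m,\ell,\Lambda$. Hence Assumption 1 holds with $\mu=1/2$, $M=\mathcal O(\gamma)$, $L=\mathcal O(1)$ and $\rho=\mathcal O(1/\gamma)$, where the implied constants depend only on those four parameters. All these bounds are fixed before the interaction, so the method may know them. ∎

## C Proofs of Theorem 3 and Corollary 1

### C.1 Proof of Theorem 3

We use the following facts from [18, Lemmas 1–3]. There is a bounded $C^\infty$ function $H$ on $\mathbb R^2$, with bounded derivatives of each order and $H(s,\cdot)=0$ for $|s|\le1/2$, such that

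$$\bar f(x)=H(1,x^{(1)})+\sum_{i=2}^JH(x^{(i-1)},x^{(i)})$$

has three properties. It is $\ell_1$-smooth for a numerical constant $\ell_1$. It satisfies $\bar f(0)-\inf\bar f\le12J$. Finally, $\|\nabla\bar f(x)\|>1$ whenever $x^{(J)}=0$.

*Step 1: one inner block.* Take $p,a,\theta$ from Lemma 2, with $n$ chosen below, and let $b=\sup\|\nabla p\|\ge1$. Define

$$\omega(s)=\chi(4|s|),\qquad r(s)=\frac1b+\Big(1-\frac1b\Big)\chi(4|s|-1),$$

$$\Gamma(s,y)=\tfrac12\|y\|^2+\vartheta(y/B)\,\omega(s)\,r(s)^2\,p\big(y/r(s)\big).$$

Let $a(\omega)$ minimize $\frac12\|y\|^2+\omega p(y)$. Then $a(0)=0$ and $a(1)=a$, and implicit differentiation gives $\|a'(\omega)\|\le b$.

For large $B$, the argument in Step 4 of Proposition 2 gives $\frac12I\preceq\nabla_y^2\Gamma\preceq\frac\kappa2I$, and the minimizer of $\Gamma(s,\cdot)$ is $r(s)a(\omega(s))$. The function $\omega$ varies only where $r=1/b$, and $r$ varies only where $\omega=1$. So this minimizer is $8$-Lipschitz in $s$. For $|s|\ge1/2$ it equals $a$, and $\partial_s\Gamma=0$.

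*Step 2: the problem.* Let $y=(y^{(2)},\dots,y^{(J)})$ and

$$g=\sum_{i=2}^J\Gamma(x^{(i-1)},y^{(i)}),\qquad f=H(1,x^{(1)})+\sum_{i=2}^J\chi\big(y^{(i)}_{n+1}/\theta\big)\,H(x^{(i-1)},x^{(i)}).$$

Assumption 1 holds. Whenever $H(x^{(i-1)},x^{(i)})\ne0$, the $i$th block of $y^*(x)$ equals $a$. Hence $\Phi=\bar f$.

The inner Hessian is block diagonal, and for each $i$ either $\nabla_{y^{(i)}}f=0$ or $\nabla_x\nabla_{y^{(i)}}g=0$. So $\widetilde\nabla\Phi=\nabla_xf$. Each coordinate of $x$ occurs in at most two summands, which gives $L'=\mathcal O(1/\theta)$. Since $L_y\le8$, there is a numerical constant $C_3$ with

$$L'L_y/\ell_1\le C_3e^{20n/\sqrt\kappa}.$$

Choose $n=\lfloor\sqrt\kappa\log(\Lambda/C_3)/20\rfloor$. When $\Lambda$ exceeds a numerical constant, $n\ge1$ and $n=\Omega(\sqrt\kappa\log\Lambda)$.

*Step 3: hiding the coordinates.* Order the $N=(J-1)(n+2)+1$ coordinates as

$$x^{(1)},\ y^{(2)}_1,\dots,y^{(2)}_{n+1},\ x^{(2)},\ y^{(3)}_1,\dots,\ x^{(J)}.$$

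Suppose that the coordinates from position $j$ onward vanish at a point. Near that point, $f$ and $g$ depend only on the first $j$ coordinates and on the norms $\|y^{(i)}\|$. This follows from Lemma 2(4) and from the vanishing of $\omega(s)$, $\chi(s)$ and $H(s,\cdot)$ near $s=0$.

Now place $x$ and each $y^{(i)}$ in its own copy of $\mathbb R^{2N}$. Replace the coordinates by inner products with vectors that are orthonormal within each copy. Keep the full norms in the quadratic terms and in $\vartheta$. This preserves Assumption 1 and the bounds of Step 2.

After the $j$th query is received, choose the $j$th vector orthogonal to the earlier vectors and to all queries so far. The answer depends only on the first $j$ vectors, so it is consistent with all later choices. Each of the first $N$ queries has $x^{(J)}=0$, and hence $\|\nabla\Phi\|>1$.

*Step 4: scaling.* Let $\lambda=\ell_1\sqrt\epsilon/\ell$. Replace $f$ by $(\ell\lambda^2/\ell_1)f(\cdot/\lambda)$ and $g$ by $g(\cdot/\lambda)$. This preserves $\kappa$ and $\Lambda$. The hyper-objective becomes $\ell$-smooth, its gradient norm exceeds $\sqrt\epsilon$ at the first $N$ queries, and its gap is at most $12J\ell_1\epsilon/\ell$. Taking $J=\lfloor T/(12\ell_1)\rfloor$ completes the proof. ∎

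### C.2 Proof of Corollary 1

Let $s=m/\sqrt\kappa$. For $s\le1$, both $h(m)$ and $h(40m)$ are $\Theta(s^2)$. For $s\ge1$, we have $e^s/6\le h(m)\le h(40m)\le e^{40s}$. Theorems 1 and 2 then give the first three rows of Table 1. Theorem 1 with $m=\lceil\sqrt\kappa\log\Lambda\rceil$, together with Theorem 3, gives the last row.

Suppose that a $P$-steady method has work $\mathcal O(\sqrt\kappa\log\Lambda\cdot T)$. The first term in Theorem 2 gives $s=\mathcal O(\log\Lambda)$. The second term, together with $h(40m)\le800s^2e^{40s}$, gives $se^{40s}=\Omega(\Lambda/\log\Lambda)$. Hence $s=\Omega(\log\Lambda)$. ∎

## D Proof of Theorem 4

We move the perturbations $\Xi_k$ from $f$ into $g$. Constants in $\mathcal O(\cdot)$ depend only on $m$.

Use the construction of Section B.2 with $\kappa=25$, $\ell=1$, $\gamma=2\sqrt\epsilon$ and $K=\lfloor\Delta/(32\gamma d)\rfloor$, where $d\le D$ is chosen below. If all hypergradient estimates equal $(-\gamma,0)$, the outer steps have lengths $\gamma\alpha_k$. The points $x_k$, the blind indices, $\Phi$ and the $\psi_k$ can thus be fixed in advance. Put $\psi_k=0$ for non-blind $k$.

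Add a scalar inner variable $y'$. Let $y'_{k,l}$ be its values at the queries of iteration $k$, of which there are at most $m+1$. Define

$$\varphi_k(y')=\int_0^{y'}\Big[1-\prod_l\chi\Big(\frac{|s-y'_{k,l}|}d\Big)\Big]\,ds.$$

Then $\varphi_k'(y'_{k,l})=1$, and $|\varphi_k^{(j)}|=\mathcal O(d^{1-j})$ for $0\le j\le3$. With $g$ from Proposition 2, set

$$f^+=\Phi(x)+y',\qquad g^+=g(x,y)+\tfrac12(y')^2-\sum_{k\text{ blind}}\varphi_k(y')\,\Xi_k(x,y).$$

*Answers.* Consider a query of iteration $k$. We have $\psi_k(x_k)=0$, and for blind $k$ the factor $\chi$ in $\Xi_k$ equals $1$ near the query. The inner gradient and inner Hessian of $g^+$ are therefore $(\nabla_yg,y')$ and $\operatorname{diag}(\nabla_y^2g,1)$. The mixed derivatives are

$$\nabla_x\nabla_yg^+=0,\qquad\nabla_x\partial_{y'}g^+=-\nabla\psi_k(x_k).$$

None of these depends on later queries, so the answers can be given when they are requested. The hypergradient estimate is $\nabla\Phi(x_k)+\nabla\psi_k(x_k)=(-\gamma,0)$. By induction, the method follows the prescribed points $x_k$.

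*Regularity.* Since $d\le D$, Proposition 3(4) gives $\|\nabla^j\psi_k\|=\mathcal O(\gamma d^{1-j})$ for $0\le j\le3$. The sum in $g^+$ thus has $j$th derivatives of size $\mathcal O(\gamma d^{2-j})$. For small $\epsilon$, it follows that $g^+$ is $\frac14$-strongly convex in $(y,y')$ and $\mathcal O(1)$-smooth, and that $\|\nabla^3g^+\|\le C'/d$ with $C'$ depending only on $m$. Also, $f^+$ is $2$-Lipschitz and $1$-smooth. Choose $d=C'/\rho$. The assumption on $\rho$ ensures $d\le D$.

*Conclusion.* The sum in $g^+$ vanishes near $y=y^*(x)$. So the inner solution is $(y^*(x),0)$, and the hyper-objective is $\Phi$. By (7) and Proposition 3(3), its gap is at most

$$16\gamma dK+100P\gamma D\le\frac\Delta2+400C_0P\epsilon\le\Delta.$$

Proposition 3(2) gives $\|\nabla\Phi(x_k)\|^2\ge2\epsilon$ for all $k\le\rho\Delta/(64C'\sqrt\epsilon)$. Taking $C_m$ large enough completes the proof. ∎

## E Proof of Proposition 4

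For problem (4), $\widetilde\nabla\Phi=x+\frac\kappa4(y_1-y_2)$. So (5) has the form $z_{k+1}=(I+\eta_kA)z_k$ for a fixed matrix $A$. The vector

$$\Big(1,\ \frac\kappa{4(1+s)},\ \frac\kappa{2(2+s)},\ 0\Big)$$

is an eigenvector of $A$ with eigenvalue $\nu=\beta s/\kappa$ provided that

$$\frac{\beta s}{\alpha\kappa}+1-\frac{\kappa^2s}{16(1+s)(2+s)}=0.$$

The left side equals $1$ at $s=0$. At $s=1$ it is at most $1+\kappa^2/200-\kappa^2/96<0$. Hence $A$ has an eigenvalue $\nu>0$.

Let $w$ be a corresponding left eigenvector. Its $x$-component $w_x$ is nonzero, since otherwise $\nu$ would be an eigenvalue of $-\beta\nabla_y^2g$. Because $y_0=y^*(x_0)$, we have $\nu\,w^\top z_0=w^\top Az_0=-\alpha w_xx_0\ne0$. Therefore

$$|w^\top z_k|=|w^\top z_0|\prod_{j<k}(1+\nu\eta_j)\to\infty.$$

Each update of the first two inner coordinates is a convex combination of the old value and $\kappa x_k/4$, and the third coordinate stays zero. If $x_k$ were bounded, $z_k$ would be bounded as well, which is a contradiction. ∎
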